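\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\dm}[1]{\langle #1\rangle}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\fr}[1]{\mathsf{#1}}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathbb D}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\All}{\mathsf{All}\,}
\newcommand{\inc}{\mathit{inc}}
\newcommand{\dec}{\mathit{dec}}
\newcommand{\zero}{\mathit{zero}}
\newcommand{\lng}{\mathit{long}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\In}{\mathit{In}}

\title{Interval Temporal Logics over Strongly Discrete\\ Linear Orders: a Short Proof of the Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bresolin, Della Monica, Montanari, Sala, and Sciavicco classified the fragments of Halpern and Shoham's logic HS over the class of strongly discrete linear orders, with point-intervals excluded. Up to expressive equivalence, 44 fragments have a decidable satisfiability problem, and each is complete for NP, NEXPTIME, or EXPSPACE. We give a short proof of this entire classification, including the parts that the original proof takes from earlier papers. No result on interval logics or on faulty counter machines is assumed. We use only the halting problem for two-counter machines, two standard tiling problems, and the emptiness test for two-way alternating word automata.
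\end{abstract}

\section{Introduction}

In an interval temporal logic, formulas are evaluated on periods of time. Halpern and Shoham's logic HS~\cite{HS} has a modality for each of Allen's relations between two distinct intervals~\cite{Allen}. It is undecidable, and much work has gone into finding the sets of modalities that give decidable fragments.

For strongly discrete orders, the answer is due to Bresolin, Della Monica, Montanari, Sala, and Sciavicco~\cite[Theorem~1]{source}; see also the journal version~\cite{journal}. Their proof builds on earlier results concerning
\begin{inparaenum}[\it (i)]
\item the undecidability of $\fr D$, $\fr{\ov D}$, $\fr O$, and $\fr{\ov O}$~\cite{dark,MM};
\item the complexity of $\fr A$ and $\fr{A\ov A}$~\cite{PNL,RPNL};
\item the complexity of $\fr{AB}$ and $\fr{AB\ov B\,\ov L}$~\cite{BSS,MPSS}; and
\item definability among the modalities~\cite{finite}.
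\end{inparaenum}
It adds two constructions. The first, which sharpens~\cite{MPS}, describes the configurations of a faulty counter automaton by some thirty $\fr{AE}$-formulas. The second places $\fr{B\ov BL\ov L}$ in NP by making a model periodic, contracting it, and restoring periodicity.

We replace both constructions, and we also prove the earlier results that the theorem needs. The main simplifications are as follows.
\begin{compactenum}[\it (i)]
\item For $\fr{AE}$ and $\fr{A\ov E}$ we encode no configurations. Two conditions express an injection between positions of a word, and a count of increments and decrements extracts error-free runs. Pairing increments with later decrements comes from Demri and Lazi\'c~\cite{DL}, and the count is a form of the budget argument for faulty machines~\cite{DL,Mayr}.
\item One reduction covers $\fr D$, $\fr{\ov D}$, $\fr O$, and $\fr{\ov O}$, because each can express the strict product order on a part of $\Z^2$. The encoding of runs by a regular language and distance constraints, oriented by three colours, is that of Marcinkowski and Michaliszyn~\cite{MM}. Lemma~\ref{lem:diag} replaces their ``cloud'' and works for all four logics.
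\item For NP we use one finite certificate for all order types. As in~\cite{source}, points are deleted between extremal witnesses. Keeping first and last occurrences, a familiar device in temporal logic~\cite{SC}, leaves no defects to repair.
\item For EXPSPACE, the intervals with a given left endpoint are checked independently of all others, against one word over a finite alphabet. This replaces the contraction of two-dimensional structures in~\cite{BSS,MPSS}.
\end{compactenum}
The NEXPTIME bound adapts the selection of witnesses used for two-variable logic~\cite{GKV,Otto}, and the hardness proofs are the usual tiling reductions. The separate classification over $\N$ alone~\cite[Theorem~2]{source} is not treated here.

\section{HS and its Fragments}

A linear order $\D$ is \emph{strongly discrete} if any two points have finitely many points between them. We identify such an order with a convex subset of $\Z$. An \emph{interval} is a pair $[x,y]$ of points with $x<y$. The interval $[x,y]$ is related to $[x',y']$ by
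\[
\begin{array}{lll}
A \text{ if } y=x', & B \text{ if } x=x',\ y'<y, & D \text{ if } x<x',\ y'<y,\\
L \text{ if } y<x', & E \text{ if } x<x',\ y'=y, & O \text{ if } x<x'<y<y',
\end{array}
\]
and $\ov X$ is the converse of $X$. A \emph{model} assigns a set of proposition letters to each interval. The formula $\dm X\psi$ holds on an interval if $\psi$ holds on some $X$-related interval, and $[X]\psi$ means $\neg\dm X\neg\psi$. A \emph{fragment} is given by a nonempty set of these twelve modalities and has all Boolean connectives. A formula is \emph{satisfiable} if it holds on some interval of some model over a strongly discrete order.

\begin{definition}
A modality $\dm X$ is \emph{definable} in a fragment $\G$ if $\dm Xp$ is equivalent to a $\G$-formula over all strongly discrete orders. We write $\F\preceq\G$ if all modalities of $\F$ are definable in $\G$.
\end{definition}

The following equivalences are immediate:
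\begin{gather}
\dm Lp\equiv\dm A\dm Ap,\qquad \dm{\ov L}p\equiv\dm{\ov A}\dm{\ov A}p,\label{eq:L}\\
\dm Dp\equiv\dm B\dm Ep,\quad \dm{\ov D}p\equiv\dm{\ov B}\dm{\ov E}p,\quad
\dm Op\equiv\dm E\dm{\ov B}p,\quad \dm{\ov O}p\equiv\dm B\dm{\ov E}p.\label{eq:DO}
\end{gather}
Let $\F^+$ be $\F$ with $L$ added if it contains $A$, and $\ov L$ added if it contains $\ov A$. Reversing time exchanges $A,L,O,B,\ov B$ with $\ov A,\ov L,\ov O,E,\ov E$, respectively. This takes a fragment to its \emph{mirror image}, and preserves definability and complexity. Call a fragment \emph{one-sided} if it or its mirror image is contained in $\fr{A\ov AB\ov BL\ov L}$. The next theorem spells out the Hasse diagram of~\cite[Theorem~1]{source}.

\begin{theorem}\label{thm:main}
Over the class of strongly discrete linear orders:
\begin{compactenum}[(a)]
\item For one-sided fragments, $\F\preceq\G$ iff $\F\subseteq\G^+$.
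\item Satisfiability for a fragment is decidable iff the fragment or its mirror image is contained in $\fr{A\ov AL\ov L}$ or in $\fr{AB\ov BL\ov L}$.
\item A decidable fragment is NP-complete if it has neither $A$ nor $\ov A$. It is NEXPTIME-complete if it has $A$ or $\ov A$ but none of $B,\ov B,E,\ov E$. Otherwise it is EXPSPACE-complete.
\end{compactenum}
\end{theorem}

Thus there are $3\cdot3\cdot7-1=62$ inequivalent one-sided fragments, of which 44 are decidable: 27 are NP-complete, 5 are NEXPTIME-complete, and 12 are EXPSPACE-complete.

\section{Relative Expressive Power and Undecidability}

Part (a) follows from \eqref{eq:L}, mirror symmetry, and the next lemma.

\begin{lemma}\label{lem:expr}
Let $\G\subseteq\fr{A\ov AB\ov BL\ov L}$. None of $A,L,B,E$ and their converses is definable in $\G$ unless it belongs to $\G^+$.
\end{lemma}
\begin{proof}
Suppose that $J$ is an $X$-successor of $I$ that cannot be reached from $I$ along relations of $\G$. Then $\dm X$ is not definable, since no $\G$-formula at $I$ can tell whether $p$ holds just at $J$ or nowhere. On three points, the only available edges are $[0,2]\mathrel B[0,1]\mathrel A[1,2]$ and their converses. This settles $A,\ov A,B,\ov B$. On four points, $[2,3]$ is unreachable from $[0,1]$ without $A$ or $L$, and $[0,1]$ from $[2,3]$ without $\ov A$ or $\ov L$. This settles $L$ and $\ov L$.

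For $E$ and $\ov E$, consider an $\fr{A\ov AB\ov B}$-formula of modal depth less than $d$, and let $N>2d$. The map $\pi(x)=x+N+(-1)^x$ permutes $\Z$. Let $p$ hold exactly on the intervals $[x,\pi(x)]$, and other letters nowhere. For $1\le k\le d$, the \emph{$k$-type} of $[x,y]$ is the pair $(y-x,\,y-\pi(x))$ with both entries truncated to $[-k,k]$. For fixed $x$ and increasing $y$, the $k$-types are
\[(1,-k),\dots,(k,-k),(k,-k+1),\dots,(k,k),\]
where only $(k,-k)$ and $(k,k)$ can repeat. Hence, for $k<d$, the $(k+1)$-type determines the sets of $k$-types of the $B$- and $\ov B$-successors. All $k$-types occur among the $A$-successors and, since $\pi$ is onto, among the $\ov A$-successors. By induction, the $k$-type determines all formulas of depth less than $k$. Now $[0,N]$ and $[1,N-1]$ both have $d$-type $(d,-1)$. But $\pi(1)=N$ and $\pi(-2)=N-1$, so only the first satisfies $\dm Ep$ and only the second satisfies $\dm{\ov E}p$.
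\end{proof}

Both undecidability proofs start from a \emph{two-counter machine}. This is a finite graph with an initial state and a halting state. The halting state has no outgoing edge. Every other state has either one, labelled $\inc_k$, or two, labelled $\dec_k$ and $\zero_k$, where $k\in\{1,2\}$. \emph{Paths} always begin in the initial state. A path is a \emph{run} if the counters, initially $0$, remain nonnegative and counter $k$ is $0$ at every $\zero_k$. It is undecidable whether the unique maximal run is finite~\cite{Minsky}. By inserting an increment and a decrement before each instruction, we may assume that an infinite run has infinitely many increments.

\subsection*{The fragments $\fr{AE}$ and $\fr{A\ov E}$}

The following translation will also give the lower bounds in Section~\ref{sec:exp}. Consider sentences over $(\N,<)$ of the forms
\begin{gather}
P(0),\qquad \forall x\,\forall y{>}x\ \theta(x,y),\qquad \forall x\,\exists y{>}x\ \theta(x,y),\tag{A}\\
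\neg\exists\, x{<}y{<}z\ \bigl(R(x,z)\wedge\theta(x,y)\bigr),\tag{B}\\
\neg\exists\, x{<}y{<}z\ \bigl(R(x,z)\wedge\theta(y,z)\bigr).\tag{E}
\end{gather}
Here $P$ and $R$ range over uninterpreted predicates, and $\theta(x,y)$ is a Boolean combination of formulas of the forms $P(x)$, $P(y)$, $R(x,y)$.

\begin{lemma}\label{lem:trans}
Satisfiability over $\N$ of conjunctions of sentences {\rm(A)} reduces in polynomial time to satisfiability for $\fr A$. With {\rm(B)} added, it reduces to each of $\fr{AB}$ and $\fr{A\ov B}$. With {\rm(E)} added instead, it reduces to each of $\fr{AE}$ and $\fr{A\ov E}$.
\end{lemma}
\begin{proof}
Call the right endpoint of the current interval $0$. If $\chi$ depends only on right endpoints, then $\All\chi:=\chi\wedge[A]\chi$ asserts $\chi$ at all points $x\ge0$. The formula $\All\dm A\top$ makes these points a copy of $\N$. For each $P$ add $\All(\dm Ap\to[A]p)$, so that $p$ depends only on left endpoints. Read $P(x)$, $P(y)$, $R(x,y)$ as $p$, $\dm Ap$, $r$. The sentences (A) become $\dm Ap$, $\All[A]\theta$, and $\All\dm A\theta$. For $X\in\{B,E\}$, a sentence (X) becomes either
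\[\All[A]\neg(r\wedge\dm X\theta)\qquad\text{or}\qquad\All[A]\neg(\theta\wedge\dm{\ov X}r).\]
A model of the translation thus yields a model of the sentences. Conversely, add a point $-1$, make all letters false on intervals starting there, and evaluate at $[-1,0]$.
\end{proof}

The sentence $\forall x\exists y{>}x\,R(x,y)$, together with (B) or (E) for $\theta=\top$, defines the successor relation on pairs $x<y$. We can therefore say that an $\omega$-word belongs to a given $\omega$-regular language, by labelling it with an accepting run of a B\"uchi automaton.

A \emph{matching of $P$ into $Q$ avoiding $Z$} is an injection $f$ from $P$-positions to $Q$-positions such that $x<f(x)$ and no $Z$-position lies strictly between $x$ and $f(x)$. With a fresh $R$, its existence is expressed by
\begin{equation}\label{eq:match}
\forall x\exists y{>}x\,\bigl(P(x)\to R(x,y)\wedge Q(y)\bigr),\qquad
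\neg\exists\, x{<}y{<}z\,\bigl(R(x,z)\wedge(R(y,z)\vee Z(y))\bigr).
\end{equation}
Matchings also compare consecutive blocks of a word whose blocks begin with a separator. To say that each block has at most as many $P$'s as the next has $Q$'s, let the automaton record the parity of the block number. Then match the $P$'s of even blocks into the $Q$'s of odd blocks avoiding the separators of even blocks, and likewise with the parities exchanged.

\begin{lemma}\label{lem:AE}
Satisfiability is undecidable for $\fr{AE}$ and for $\fr{A\ov E}$.
\end{lemma}
\begin{proof}
Fix a machine. A \emph{trial} is a word $\#uv$, where $u$ labels a finite path and $v\in\{\dec_1,\dec_2\}^*$. A \emph{round} is a sequence of at least two trials, of which the first is written in primed letters and the last is just $\#$. The infinite sequences of rounds form an $\omega$-regular language. Let $i_j$ and $d_j$ count the increments and decrements in the $j$-th trial of such a word. Ignoring primes in the first two items, require that
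\begin{compactenum}[\it (i)]
\item for $k=1,2$, there is a matching of $\inc_k$ into $\dec_k$ avoiding $\zero_k$ and $\#$;
\item $d_j\le i_{j+1}+1$ for all $j$;
\item each primed trial has fewer increments than the next primed trial.
\end{compactenum}
Condition \textit{(ii)} compares consecutive trials and \textit{(iii)} compares consecutive rounds; counting the separator supplies the extra $1$ in each case. So Lemma~\ref{lem:trans} applies. We show that such a word exists iff the machine does not halt.

If the run is infinite, let $\tau_n$ be the trial that follows it up to its $n$-th increment and then empties the counters, with $\tau_0=\#$. Take $\tau'_n\tau_{n-1}\cdots\tau_0$ as the $n$-th round, for $n\ge1$. Conditions \textit{(ii)} and \textit{(iii)} are clear. For \textit{(i)}, pair increments and decrements like brackets.

Conversely, take such a word and any $n\ge1$. By \textit{(iii)}, some trial has at least $n$ increments, while the last trial of its round has none. Hence $i_j\ge n>i_{j+1}$ for some $j$, and
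\[n\le i_j\le d_j\le i_{j+1}+1\le n.\]
The matchings are therefore bijective within this trial. After any prefix of it, the value of counter $k$ is the number of $\inc_k$'s whose partner is still to come. That number is nonnegative, and it is $0$ at each $\zero_k$. So the path of the trial is a run with $n$ increments. As $n$ was arbitrary, the machine does not halt.
\end{proof}

\subsection*{The fragments $\fr D$, $\fr{\ov D}$, $\fr O$, and $\fr{\ov O}$}

By symmetry we may omit $\fr{\ov O}$. In the other three cases, let $\Diamond\psi$ be $\dm D\psi$, $\dm{\ov D}\psi$, and $\dm O\psi\vee\dm O\dm O\psi$, respectively, and let $\Box$ be its dual. In the third case, $\Diamond$ leads from $[x,y]$ to $[x',y']$ iff $x<x'$, $y<y'$, and both intervals have length at least $2$: when $x'\ge y$, pass through $[y-1,y'-1]$.

Formulas will be evaluated at a \emph{root} $[a,b]$ satisfying $\Diamond\top$. For $u,v\ge1$, give the coordinates $(u-3,v-3)$ to
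\[[a+u,b-v],\qquad [a-u,b+v],\qquad [a+u,b+v],\]
respectively, whenever this is an interval of the model (of length at least $2$ in the third case). Call these coordinate pairs \emph{nodes}, and order them componentwise. In all three cases:
\begin{compactitem}
\item through $\Diamond$, the root sees all nodes, and a node $z$ sees the nodes $\ge z+(1,1)$;
\item nodes are closed under componentwise minimum, and under subtracting $(1,1)$ as long as the coordinates remain $\ge-2$;
\item any finitely many pairs $\ge(-2,-2)$ are nodes for a long enough root in $\Z$.
\end{compactitem}
We use nothing else. In particular, $\Diamond^3$ and $\Box^3$ at the root quantify over the nodes in $\N^2$.

Take letters $p_c$ for $c\in\Z_3$. A node has \emph{colour} $c$ if it satisfies $q_c:=\Diamond p_c\wedge\bigwedge_{d\ne c}\neg\Diamond p_d$. Put
\[\mathit{Diag}:=\Diamond^3q_0\wedge\Box\bigwedge_{c,d}(\Diamond\Diamond q_c\to\Diamond q_d),\qquad
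\Delta_h:=\{(i,h-i):0\le i\le h\}.\]

\begin{lemma}\label{lem:diag}
If the root satisfies $\mathit{Diag}$, then the set of coloured nodes in $\N^2$ is some $\Delta_h$, and any three consecutive ones have different colours. For each $h\in\N$, this can be realized at every long enough root in $\Z$, with $(i,h-i)$ coloured $i\bmod3$.
\end{lemma}
\begin{proof}
Each $\Diamond p_c$ defines a downward closed set, so comparable coloured nodes have the same colour. Let $z=(i,j)\in\N^2$ be coloured. The implication at $z-(2,2)$ gives nodes $\ge z-(1,1)$ of the other two colours. They are incomparable with $z$ and with each other. Hence one is a \emph{left neighbour} $(i-1,j')$ with $j'>j$, and the other is a \emph{right neighbour} $(i',j-1)$ with $i'>i$.

Any node $w\le z$ other than $z$ also lies below one of these neighbours, so it is uncoloured. Thus the coloured nodes in $\N^2$ form an antichain. If $j\ge1$, then $(i',j-1)$ has a left neighbour, which is $\ge z$ and hence equals $z$. So $i'=i+1$. Symmetrically, $j'=j+1$ if $i\ge1$. The antichain therefore contains $\Delta_{i+j}$, coloured as claimed, and can contain nothing else.

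For the converse, let $p_c$ hold at the nodes $(i+1,j+1)$ with $i+j=h$, $i,j\ge-2$, and $i\equiv c\pmod3$. The coloured nodes are those with coordinate sum $h$. A node satisfying $\Diamond\Diamond q_c$ has sum at most $h-4$, so it sees three consecutive ones.
\end{proof}

\begin{lemma}\label{lem:DO}
Satisfiability is undecidable for each of $\fr D$, $\fr{\ov D}$, $\fr O$, and $\fr{\ov O}$.
\end{lemma}
\begin{proof}
Fix a machine. A \emph{layout} is a finite word, divided into blocks $0,\dots,r$, with the following properties.
\begin{compactitem}
\item The first positions of blocks $0,\dots,r-1$ carry the edges of a path to the halting state. Let $e_k(t)\in\{-1,0,1\}$ be the effect of the edge in block $t$ on counter $k$, with $e_0(t)=e_k(r)=0$.
\item For $k=0,1,2$, one position $s_k(t)$ of block $t$ is marked as a \emph{$k$-pointer}. The position $s_0(t)$ is the first of its block, and $s_k(t)=s_0(t)$ if $t=0$ or the edge in block $t$ is $\zero_k$.
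\item Each position has the \emph{$k$-label} $(t\bmod3,e_k(t))$, where $s_k(t)$ is the last $k$-pointer at or before it.
\end{compactitem}
Layouts form a regular language. The machine halts iff some layout and some integer $m$ satisfy
\begin{equation}\label{eq:dist}
s_k(t+1)-s_k(t)=m+e_k(t)\qquad(k=0,1,2,\ t<r).
\end{equation}
Indeed, \eqref{eq:dist} makes $s_k(t)-s_0(t)$ the value of counter $k$, so the path is a run. Conversely, a halting run can be laid out in blocks of any length $m\ge3$ that exceeds all its counter values.

\emph{Writing a layout.} Assert $\mathit{Diag}$, and write a word on $\Delta_h$ without its two ends, in the direction in which colours increase modulo $3$. A node $(i,j)\in\N^2$ sees a factor of this word, of length $\max(0,h-1-i-j)$. By closure under minimum, every factor is seen in this way. For a property $\alpha$ of positions, $\mathsf{has}(\alpha):=\Diamond(\alpha\wedge\bigvee_cq_c)$ says that $\alpha$ occurs in the factor.

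Take a nondeterministic finite automaton for layouts, with no transition into its initial state or out of its final state. Using $\Box^3$, label each coloured node with exactly one transition, and hence with the letter it reads. Using $\Diamond^3\mathsf{has}(\cdot)$, require an initial and a final transition to occur. For all $c$, and all transitions $\tau,\tau'$ such that $\tau'$ cannot follow $\tau$, assert
\[\Box^3\bigl(\Diamond(q_c\wedge\tau)\wedge\Diamond(q_{c+1}\wedge\tau')\to\Diamond q_{c+2}\bigr).\]
This constrains exactly the factors of length $2$. An initial transition can then occur only first, and a final one only last. So these formulas say that the word is a layout, labelled with an accepting run.

\emph{Measuring distances.} Assert a second copy of $\mathit{Diag}$ with fresh letters. It defines some $\Delta_g$; put $m=h-g+1$. For $e\in\{-1,0,1\}$, let $\lng_e$ say that at least $e+2$ colours of the second copy are seen. At $(i,j)\in\N^2$ this means $g-1-i-j\ge e+2$. For a node that sees a nonempty factor, it therefore means that the factor is longer than $m+e$. Let $\ell_{k,c,e}$ say that the $k$-label is $(c,e)$, and let $\sigma_{k,c,e}$ say in addition that the position is a $k$-pointer. For all $k,c,e,e'$, assert
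\[
\Box^3\bigl(\lng_e\to\mathsf{has}(\neg\ell_{k,c,e})\bigr),\qquad
\Box^3\bigl(\mathsf{has}(\sigma_{k,c,e})\wedge\mathsf{has}(\sigma_{k,c+1,e'})\to\lng_e\bigr).
\]
The first formula, applied to the factor from $s_k(t)$ to $s_k(t+1)-1$, gives $\le$ in \eqref{eq:dist}. The second, applied to the factor from $s_k(t)$ to $s_k(t+1)$, gives $\ge$. So satisfiability implies halting.

Conversely, lay out a halting run in blocks of length $m\ge3$, and realize $h=(r+1)m+1$ and $g=h-m+1$ by Lemma~\ref{lem:diag}. A factor with constant $k$-label $(c,e)$ has length at most $m+e$, so the first formula holds. Consider a factor containing $s_k(t)$ and $s_k(t')$, where $t'\equiv t+1\pmod3$. Either $t'>t$, and it contains $s_k(t+1)$, or $t'\le t-2$, and its length is at least $2m-1>m+1$. So the second formula holds too.
\end{proof}

By Lemma~\ref{lem:DO} and \eqref{eq:DO}, every decidable fragment is one-sided. By the mirror image of Lemma~\ref{lem:AE}, a decidable fragment of $\fr{A\ov AB\ov BL\ov L}$ omits either $\ov A$ or both $B$ and $\ov B$. This proves the ``only if'' direction of Theorem~\ref{thm:main}(b).

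\section{NP-Completeness}

Fix a formula $\varphi$ with $n$ subformulas. From now on $\psi$ ranges over them, and a condition on $\dm X\psi$ is imposed only if it is one of them. An \emph{atom} is a set of subformulas that respects the Boolean connectives. Suppose that intervals are labelled with atoms so that $\dm X\psi$ is in a label iff $\psi$ is in the label of an $X$-successor. Then, by induction on formulas, the labels are the sets of true subformulas in a model.

A \emph{column at $x$} is a sequence of atoms $c(y)$, indexed by the points $y>x$, such that $\dm B\psi\in c(y)$ iff $\psi$ is in an earlier entry, and $\dm{\ov B}\psi\in c(y)$ iff $\psi$ is in a later entry. We think of $c(y)$ as the label of $[x,y]$. An entry is \emph{essential} if it is the first or the last to contain some subformula. There are at most $2n$ essential entries, so any $K:=2n+1$ entries include an inessential one.

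\begin{lemma}\label{lem:col}
The column conditions are preserved when an inessential entry is deleted or repeated. They are also preserved when an infinite suffix is replaced by a suitable sequence $uv^\omega$ of its entries, with $|u|\le2n$ and $|v|\le n$.
\end{lemma}
\begin{proof}
Every formula in an inessential entry also occurs before and after it, which gives the first claim. For the second, let $u$ list the essential entries of the suffix. Let $v$ consist of entries of the suffix, beyond all essential ones, that together contain the formulas occurring infinitely often. First occurrences, last occurrences, and recurring formulas are all unchanged.
\end{proof}

Now let $\varphi$ be a $\fr{B\ov BL\ov L}$-formula. In a model, let $r_\psi$ be the supremum of the left endpoints of the intervals satisfying $\psi$, and $l_\psi$ the infimum of their right endpoints. Columns interact only through these numbers.

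\begin{definition}
A \emph{sketch} consists of an order $\D$, a finite nonempty convex set $X\subseteq\D$, a column $c_x$ at each $x\in X$, and \emph{thresholds} $l_\psi,r_\psi\in X\cup\{\pm\infty\}$. A point $z\in X$ is \emph{high} if $\D$ has no maximum and $z$ is above all finite thresholds. It is \emph{low} if $\D$ has no minimum and $z+K$ is below all finite thresholds. We require:
\begin{compactenum}[(S1)]
\item $\dm L\psi\in c_x(y)$ iff $y<r_\psi$, and $\dm{\ov L}\psi\in c_x(y)$ iff $x>l_\psi$. If $\psi\in c_x(y)$, then $x\le r_\psi$ and $y\ge l_\psi$.
\item If $r_\psi\neq-\infty$, then $\psi\in c_x(y)$ for some $x,y\in X$ such that $x=r_\psi$, or $r_\psi=+\infty$ and $x$ is high. If $l_\psi\ne+\infty$, then $\psi\in c_x(y)$ for some $x,y\in X$ such that $y=l_\psi$, or $l_\psi=-\infty$ and $y$ is low.
\item $r_\varphi\ne-\infty$; $\min X$ is low or equals $\min\D$; and $\max X$ is high or equals $\max\D$.
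\end{compactenum}
\end{definition}

\begin{lemma}\label{lem:sketch}
A $\fr{B\ov BL\ov L}$-formula is satisfiable iff it has a sketch.
\end{lemma}
\begin{proof}
Given a model, take its columns and thresholds and a large enough $X$. Conversely, given a sketch, we supply the missing columns.

If there are points to the right of $X$, fill them with translates of the columns at high points, using each infinitely often. Suppose there are points to the left of $X$. For any low points $x\le y$, the column $c_x$ has an inessential entry at one of $y+1,\dots,y+K$. (These points exist: if $\D$ has a maximum, then $r_\varphi$ is finite.) Adding $k$ copies of this entry and moving the earlier entries down by $k$ gives a column at $x-k$. Fill the points to the left of $X$ in this way, using each pair $(x,y)$ infinitely often.

Neither operation moves a coordinate to or across a finite threshold, so (S1) holds everywhere. By (S1), (S2), and the repetitions, $r_\psi$ and $l_\psi$ are the actual supremum and infimum for the resulting labelling. Hence (S1) gives the semantic clauses for $L$ and $\ov L$. Finally, $\varphi$ occurs by (S3).
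\end{proof}

\begin{lemma}\label{lem:NP}
Satisfiability for $\fr{B\ov BL\ov L}$ is in NP.
\end{lemma}
\begin{proof}
Take a sketch with $|X|$ minimal. Mark the ends of $X$ and one pair $x,y$ for each requirement in (S2). This marks at most $4n+2$ points, including all finite thresholds. Suppose that consecutive marked points $u<v$ satisfy $v-u>K+1$. Remove the point $u+1$ and its column. In each column at $x\le u$, delete an inessential entry strictly between $u$ and $v$. After renumbering, every remaining entry has the same order relations to the marked points as before. High marked points remain high. Low marked points remain low, since the distance from $u$ to $v$ still exceeds $K$. We have obtained a smaller sketch, a contradiction.

Thus $|X|=O(n^2)$. Beyond $\max X$, condition (S1) does not depend on $y$, so there each infinite column may be taken in the form $uv^\omega$ of Lemma~\ref{lem:col}. By (S3), $\D$ is determined by $X$ and two bits. Such a sketch can be guessed and checked in polynomial time.
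\end{proof}

\section{NEXPTIME- and EXPSPACE-Completeness}\label{sec:exp}

In both upper bounds we first remove the modalities that \eqref{eq:L} defines.

\begin{lemma}\label{lem:NEXP}
Satisfiability for $\fr{A\ov AL\ov L}$ is in NEXPTIME.
\end{lemma}
\begin{proof}
The \emph{type} of a point $x$ consists of the sets $\Out(x)$ and $\In(x)$ of subformulas true on some interval starting, respectively ending, at $x$. An atom \emph{suits} $[x,y]$ if it is contained in $\Out(x)\cap\In(y)$, contains $\dm A\psi$ iff $\psi\in\Out(y)$, and contains $\dm{\ov A}\psi$ iff $\psi\in\In(x)$. An assignment of types and suitable atoms describes a model iff every point $x$ is \emph{served}: each member of $\Out(x)$ or $\In(x)$ occurs on an interval starting, respectively ending, at $x$. This takes at most $n$ later and $n$ earlier points, the \emph{witnesses} of $x$.

Guess finite orders $W_0\subseteq W_1\subseteq W_2$ of size $2^{O(n)}$, with types and suitable atoms, and two sets of types $T_-,T_+$. Extend $W_2$ by a left and a right tail that repeat the types of $T_-$ and $T_+$ cyclically; an empty set gives no tail. Check that
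\begin{compactenum}[\it (i)]
\item $\varphi\in\Out(x)$ for some $x\in W_0$, and every interval of the extended order admits a suitable atom;
\item the guessed atoms serve $W_0$ within $W_1$, and $W_1$ within $W_2$;
\item each point outside $W_1$, taken alone, can be served by some choice of suitable atoms, with later witnesses in $W_0$ or the right tail and earlier witnesses in $W_0$ or the left tail.
\end{compactenum}
For a tail point only its type and side matter, so this takes nondeterministic exponential time.

If the checks succeed, keep only the atoms needed for \textit{(ii)}, and serve the remaining points one at a time. When a point is treated, its intervals with $W_0$ are still unlabelled. Only finitely many intervals have been labelled so far, so its tail witnesses can be chosen to avoid them. Giving all remaining intervals suitable atoms produces a model.

Conversely, take a model. Let $T_-$ and $T_+$ contain the types that occur arbitrarily far to the left and to the right, respectively. Let $W_0$ consist of a point with $\varphi\in\Out(x)$, the first $n$ points of each type outside $T_-$, and the last $n$ points of each type outside $T_+$ (all of them, if there are fewer). Add witnesses once to get $W_1$, and again to get $W_2$. Then \textit{(ii)} holds. So does \textit{(i)}, since every ordered pair of types in the extended order occurs in the model. For \textit{(iii)}, move later witnesses with types in $T_+$ to the right tail, and replace $k$ later witnesses of any other type by the last $k$ points of that type. Treat earlier witnesses symmetrically. For a tail point, apply this to a point of the model of the same type lying beyond $W_2$ on the same side.
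\end{proof}

For the next lemma we use the fact that nonemptiness of two-way alternating B\"uchi automata on $\omega$-words is in PSPACE (see~\cite{Serre}, which allows parity conditions).

\begin{lemma}\label{lem:EXPSPACE}
Satisfiability for $\fr{AB\ov BL\ov L}$ is in EXPSPACE.
\end{lemma}
\begin{proof}
A \emph{guide} is a word $g$ indexed by an order $\D\ni0$. Its letters are sets of subformulas $\dm A\psi$, $\dm{\ov L}\psi$ and marks $s_\psi,e_\psi$. A column $c$ at $x$ \emph{fits} $g$ if, for all $y>x$,
\begin{compactenum}[(F1)]
\item $c(y)$ agrees with $g(y)$ on $\dm A$-formulas and with $g(x)$ on $\dm{\ov L}$-formulas;
\item $\dm A\psi\in g(x)$ iff $\psi$ occurs in $c$ (this is also required if $c$ is empty);
\item if $\psi\in c(y)$, then $\dm{\ov L}\psi\in g(z)$ for all $z>y$;
\item if $s_\psi\in g(x)$ and $e_\psi\in g(y)$, then $\psi\in c(y')$ for some $y'\le y$.
\end{compactenum}
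The guide is \emph{good} if every point has a fitting column, some fitting column at $0$ contains $\varphi$, and
\begin{equation}\label{eq:past}
\dm{\ov L}\psi\in g(z)\ \text{ implies }\ s_\psi\in g(x)\text{ and }e_\psi\in g(y)\text{ for some }x<y<z.
\end{equation}

For a good guide, any choice of fitting columns describes a model: (F1) and (F2) give the clause for $A$, while (F1), (F3), (F4), and \eqref{eq:past} give the clause for $\ov L$. Conversely, take a model in which $\varphi$ holds on an interval starting at $0$. Put $\dm A\psi$ in $g(z)$ if a $\psi$-interval starts at $z$, and $\dm{\ov L}\psi$ if one ends before $z$. For each $\psi$ that holds somewhere, choose a $\psi$-interval with least right endpoint or, if there is none, an infinite descending sequence of disjoint $\psi$-intervals. Mark the chosen left endpoints with $s_\psi$ and right endpoints with $e_\psi$. The columns of the model fit this guide, and \eqref{eq:past} holds. So $\varphi$ is satisfiable iff it has a good guide.

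Pad $g$ with blanks to a word indexed by $\Z$. A nondeterministic B\"uchi automaton with $2^{O(n)}$ states, started at $x$, can test whether a fitting column exists. It guesses the entries, storing $g(x)$, the current atom, and the set of formulas seen so far. It checks that $\dm{\ov B}\psi$ is in an entry iff there is a next entry containing $\psi$ or $\dm{\ov B}\psi$. Its acceptance condition ensures that the requests made by $\dm{\ov B}$-formulas and by (F2) are eventually met. All other conditions are checked directly against the stored data.

A two-way alternating automaton walks from $0$ in both directions and starts this test at every nonblank position, requiring $\varphi$ to occur in the test at $0$. It also checks that the nonblank positions form a convex set containing $0$, and it verifies \eqref{eq:past} by finite searches to the left. Folding $\Z$ at $0$ turns its input into an $\omega$-word over pairs of letters. The automaton has size $2^{O(n)}$, so its nonemptiness can be decided in exponential space.
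\end{proof}

For hardness, we are given a finite set of square tiles with coloured edges and a number $n$ in unary. In a tiling, adjacent edges must agree and the outer boundary must be white. Deciding whether the $2^n\times2^n$ square can be tiled is NEXPTIME-hard. Deciding whether some rectangle of width $2^n$ can be tiled is EXPSPACE-hard. Both facts come from the standard simulation of Turing machines by tiles~\cite{vEB}.

\begin{lemma}\label{lem:hard}
Satisfiability is NEXPTIME-hard for $\fr A$, and EXPSPACE-hard for $\fr{AB}$ and $\fr{A\ov B}$.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:trans}. Unary predicates give each point one tile and a number $\nu(x)$ in binary. Equality and successor of such numbers have Boolean descriptions of polynomial size.

For the square, $\nu(x)$ has $2n$ bits and names a cell. Say that every $x$ has a later $y$ with $\nu(y)\equiv\nu(x)+1\pmod{2^{2n}}$, so that all cells are named. Say that points naming the same cell have the same tile, that points naming adjacent cells have matching tiles, and that boundary edges are white. These are sentences (A), and any model gives a tiling. A tiling gives a model by listing its cells cyclically.

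For the rectangle, $\nu(x)$ has $n$ bits. Using the successor relation, say that $\nu$ increases by $1$ modulo $2^n$ at each step, that consecutive tiles match horizontally, and that the left edge is white when $\nu=0$. This divides the points into rows, after a possibly incomplete first one. Say that every $x$ has a later $y$ with $R(x,y)$ and $\nu(y)=\nu(x)$, whose tile fits on top of that of $x$. The sentence (B) with $\theta$ expressing $\nu(x)=\nu(y)$ forces $y=x+2^n$. Finally, require a predicate that is constant on each row, holds infinitely often, and implies a white lower edge. The rows from one such complete row up to, but excluding, the next form a tiled rectangle. Conversely, stacking copies of a tiled rectangle gives a model.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) and the ``only if'' direction of (b) were proved in Section~3. Lemmas~\ref{lem:NEXP} and~\ref{lem:EXPSPACE} give the other direction. For (c), work up to mirror image. A decidable fragment without $A$ and $\ov A$ lies in $\fr{B\ov BL\ov L}$ and includes propositional logic, so it is NP-complete by Lemma~\ref{lem:NP}. A fragment of the second kind lies between $\fr A$ and $\fr{A\ov AL\ov L}$, so Lemmas~\ref{lem:NEXP} and~\ref{lem:hard} apply. Any other decidable fragment lies in $\fr{AB\ov BL\ov L}$ and contains $\fr{AB}$ or $\fr{A\ov B}$, so Lemmas~\ref{lem:EXPSPACE} and~\ref{lem:hard} apply.
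\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Allen} J.~F. Allen. Maintaining knowledge about temporal intervals. \emph{Commun. ACM} 26(11):832--843, 1983.
\bibitem{dark} D.~Bresolin, D.~Della Monica, V.~Goranko, A.~Montanari, G.~Sciavicco. The dark side of interval temporal logic: sharpening the undecidability border. \emph{TIME}, 2011.
\bibitem{finite} D.~Bresolin, D.~Della Monica, A.~Montanari, P.~Sala, G.~Sciavicco. Interval temporal logics over finite linear orders: the complete picture. \emph{ECAI}, 2012.
\bibitem{source} D.~Bresolin, D.~Della Monica, A.~Montanari, P.~Sala, G.~Sciavicco. Interval temporal logics over strongly discrete linear orders: the complete picture. \emph{GandALF}, 2012. arXiv:1210.2479.
\bibitem{journal} D.~Bresolin, D.~Della Monica, A.~Montanari, P.~Sala, G.~Sciavicco. Interval temporal logics over strongly discrete linear orders: expressiveness and complexity. \emph{Theoret. Comput. Sci.} 560:269--291, 2014.
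\bibitem{PNL} D.~Bresolin, V.~Goranko, A.~Montanari, G.~Sciavicco. Propositional interval neighborhood logics: expressiveness, decidability, and undecidable extensions. \emph{Ann. Pure Appl. Logic} 161(3):289--304, 2009.
\bibitem{RPNL} D.~Bresolin, A.~Montanari, G.~Sciavicco. An optimal decision procedure for right propositional neighborhood logic. \emph{J. Automated Reasoning} 38, 2007.
\bibitem{BSS} D.~Bresolin, P.~Sala, G.~Sciavicco. Begin, after, and later: a maximal decidable interval temporal logic. \emph{GandALF}, EPTCS 25:72--88, 2010.
\bibitem{DL} S.~Demri, R.~Lazi\'c. LTL with the freeze quantifier and register automata. \emph{ACM Trans. Comput. Logic} 10(3), 2009.
\bibitem{vEB} P.~van Emde Boas. The convenience of tilings. In \emph{Complexity, Logic, and Recursion Theory}. Marcel Dekker, 1997.
\bibitem{GKV} E.~Gr\"adel, P.~Kolaitis, M.~Vardi. On the decision problem for two-variable first-order logic. \emph{Bull. Symbolic Logic} 3(1), 1997.
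\bibitem{HS} J.~Halpern, Y.~Shoham. A propositional modal logic of time intervals. \emph{J. ACM} 38(4):935--962, 1991.
\bibitem{MM} J.~Marcinkowski, J.~Michaliszyn. The undecidability of the logic of subintervals. \emph{Fund. Inform.} 131, 2014. Preliminary version: arXiv:1010.4529.
\bibitem{Mayr} R.~Mayr. Undecidable problems in unreliable computations. \emph{Theoret. Comput. Sci.} 297, 2003.
\bibitem{Minsky} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{MPS} A.~Montanari, G.~Puppis, P.~Sala. Maximal decidable fragments of Halpern and Shoham's modal logic of intervals. \emph{ICALP}, 2010.
\bibitem{MPSS} A.~Montanari, G.~Puppis, P.~Sala, G.~Sciavicco. Decidability of the interval temporal logic $\fr{AB\ov B}$ over the natural numbers. \emph{STACS}, 2010. arXiv:0912.3429.
\bibitem{Otto} M.~Otto. Two variable first-order logic over ordered domains. \emph{J. Symbolic Logic} 66(2), 2001.
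\bibitem{Serre} O.~Serre. Parity games played on transition graphs of one-counter processes. \emph{FoSSaCS}, 2006.
\bibitem{SC} A.~P. Sistla, E.~M. Clarke. The complexity of propositional linear temporal logics. \emph{J. ACM} 32(3), 1985.
\end{thebibliography}
\end{document}
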